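# A Short Proof of the Rank Bound for Predictive State Representations with Options

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wolfe and Singh (2006) showed that a linear predictive state representation (PSR) of a system controlled through options needs no more core tests than a linear PSR of the primitive system, provided that the options ignore what happened before they began. We give a two-paragraph proof of this theorem that uses no lemmas. Once the agent's random seed is fixed, the success of an option test is a disjoint union of successes of primitive tests, so any linear relation among histories that holds for primitive tests also holds for option tests. The proof does not need the original assumption of deterministic termination.

---

A predictive state representation (PSR) describes a system by the probabilities that certain open-loop experiments will succeed (Littman et al., 2002). The number of experiments that a linear PSR must track is the rank of the system-dynamics matrix $\mathcal{D}$ (Singh et al., 2004). An agent that acts through options (Sutton et al., 1999) performs experiments that are closed-loop, randomized and of unbounded duration, and these have their own matrix $\mathcal{D}^\Omega$. Can such experiments require a larger model? Wolfe and Singh (2006, Theorem 4) proved that for a natural class of options they cannot: $rank(\mathcal{D}^\Omega) \leq rank(\mathcal{D})$. Their proof constructs two infinite linear transformations that carry $\mathcal{D}$ to $\mathcal{D}^\Omega$, and most of it is spent deriving the coefficients of one of them. In this paper, we avoid that construction by showing directly that any $rank(\mathcal{D})+1$ rows of $\mathcal{D}^\Omega$ are linearly dependent.

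## 1. Background and Definitions

We first fix the setting and notation. The agent has a countable set of actions and a countable set of observations. A *primitive history* $h$ is a possible sequence of alternating actions and observations that starts at the first time step. If the agent takes action $a$ after $h$, it observes $o$ with probability $Pr(o|h,a)$, regardless of how $a$ was chosen. A *primitive test* $t = a_1o_1\ldots a_\ell o_\ell$ *succeeds* if taking its actions produces its observations. Its *prediction* from $h$ is the probability of success,

$$p(t|h) = \prod_{j=1}^{\ell} Pr(o_j \mid h a_1 o_1 \ldots a_{j-1}o_{j-1},\, a_j).$$

An *option* selects actions according to a policy, and after each step it stops with a probability given by its termination condition. We call an option *local* if its policy and termination condition depend only on the actions and observations since it began. Wolfe and Singh consider the local options whose termination is a deterministic function of those observations.

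Let $\Omega$ be a set of options. An *option test* $y = \omega_1 o_1 \ldots \omega_\ell o_\ell$ is executed by running $\omega_1, \ldots, \omega_\ell \in \Omega$ in turn. It succeeds if every $\omega_j$ terminates and has $o_j$ as its last observation. An *option history* $x$ is a possible sequence of the same form that starts at the first time step. Given $x$, the underlying primitive history $h$ is random. For a test $z$ of either kind, we write $p(z|h)$ and $p(z|x)$ for the probabilities of success after $h$ and after $x$. Thus $p(z|x)$ is the average of $p(z|h)$ given $x$.

We may suppose that the agent makes its random choices during a test by reading successive entries of a *seed* $r$. The seed is a sequence of independent uniform numbers in $[0,1]$, drawn when the test begins and independently of the past.

### 1.1. System-dynamics Matrices and Core Tests

The matrix $\mathcal{D}$ has entries $p(t|h)$, with rows indexed by primitive histories and columns by primitive tests. The matrix $\mathcal{D}^\Omega$ has entries $p(y|x)$, with rows indexed by option histories and columns by option tests.[^1] If $\mathcal{D}$ has finite rank $n$, a set $Q$ of $n$ tests whose columns span all the columns is called a set of *core tests*. Write $p(Q|h)$ for the row vector of their predictions. Then each primitive test $t$ has a vector $m_t \in \mathbb{R}^n$ such that

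$$p(t|h) = p(Q|h)\,m_t \quad \text{for all } h. \tag{1}$$

[^1]: As in Wolfe and Singh's proof, every entry is defined by executing the test as written. If the options' initiation sets are used to discard rows or columns, the rank cannot increase.

## 2. Bounding the Rank for Options

Before proving the bound, we illustrate why it needs some restriction on the options. An option that consults the past can reveal information that the system itself has forgotten.

**Example:** The system draws a label $j$ uniformly from $\{1,\ldots,n\}$ and keeps it forever. The actions are $1,\ldots,k$, and action $a$ produces the observation $(a,j)$. The row of $\mathcal{D}$ for a nonempty history depends only on $j$. These $n$ rows are independent, and the row for the empty history is their average, so $rank(\mathcal{D}) = n$.

Let $\omega_a$ take action $a$ and stop. Let $\rho$ repeat the previous action (action 1 if there is none) and stop. The prediction for the test $\rho\,(a',j')$ from the history $\omega_a\,(a,j)$ is 1 if $(a',j') = (a,j)$ and 0 otherwise. Hence $rank(\mathcal{D}^\Omega) \geq kn$. □

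For $k>1$, the option $\rho$ is not local. We now show that local options never increase the rank.

**Theorem 1.** *If every option in $\Omega$ is local, then $rank(\mathcal{D}^\Omega) \leq rank(\mathcal{D})$.*

*Proof.* We may assume that $n = rank(\mathcal{D})$ is finite. Let $Q$ be a set of core tests, and take any $n+1$ option histories $x_0, \ldots, x_n$. The vectors $p(Q|x_i)$ lie in $\mathbb{R}^n$, so $\sum_i \lambda_i\, p(Q|x_i) = 0$ for some $\lambda_0,\ldots,\lambda_n$, not all zero. Averaging (1) given $x_i$ yields $p(t|x_i) = p(Q|x_i)\,m_t$, and therefore

$$\sum_{i=0}^n \lambda_i\, p(t|x_i) = 0 \quad \text{for every primitive test } t. \tag{2}$$

Now take an option test $y$ and fix the seed $r$. The agent then executes $y$ by a deterministic rule, and by locality this rule is the same after every history. Let $T_r$ be the set of action-observation sequences that are complete, successful runs of the rule. Each $t \in T_r$ is a primitive test. The run after $x_i$ equals $t$ with probability $p(t|x_i)$, because the agent is certain to take the actions of $t$ for as long as it receives the observations of $t$. Adding over these disjoint outcomes, averaging over the seed and applying (2), we obtain

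$$\sum_{i=0}^n \lambda_i\, p(y|x_i) \;=\; \sum_{i=0}^n \lambda_i\, \mathbb{E}_r \sum_{t \in T_r} p(t|x_i) \;=\; \mathbb{E}_r \sum_{t \in T_r}\, \sum_{i=0}^n \lambda_i\, p(t|x_i) \;=\; 0.$$

The interchange is valid because the sum over $i$ is finite and each $\sum_{t\in T_r} p(t|x_i)$ is a probability. Since the $\lambda_i$ do not depend on $y$, the rows $x_0,\ldots,x_n$ of $\mathcal{D}^\Omega$ are linearly dependent. □

Note that the options may terminate stochastically, and may run forever with positive probability. Success may also be any property of the completed run, since its definition affects only which sequences belong to $T_r$.

The argument also recovers Wolfe and Singh's observation that option predictions are linear in the state of the primitive PSR. It applies unchanged to any finite list of histories, primitive or option-level, and shows that every linear relation among their vectors $p(Q|\cdot)$ holds among the numbers $p(y|\cdot)$. Hence $p(Q|\cdot) \mapsto p(y|\cdot)$ is well defined and extends to a linear function on $\mathbb{R}^n$.

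## 3. Related Work

The closest work is that of Wolfe and Singh (2006), to whom the theorem is due. They also showed, with a different example, that it fails for unrestricted options. We know of no other earlier proof of the bound. Their Lemma 3 merges the options of a test into a single option with a success indicator, expands the probability of each trajectory by the chain rule, and separates the policy and termination factors from the system's factors. This gives a transformation of the columns of $\mathcal{D}$. Their Lemma 2 gives a transformation of the rows by conditioning on the primitive history.

We keep two of their ideas, conditioning on the primitive history and splitting an option test into primitive runs, but we dispense with two steps. The first is the trajectory calculation. With the seed fixed there are no policy or termination factors to separate, and every successful run has coefficient 1. The second is the passage through infinite transformations. That these cannot increase rank rests on a limiting argument, left implicit in their proof, whereas we only move a sum of $n+1$ terms.

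The devices we use are standard elsewhere. Making all random choices in advance is the passage from behavior strategies to mixed strategies in game theory (Kuhn, 1953), and Ng and Jordan (2000) fixed random numbers in advance for policy search. The principle that linear relations among probability vectors are respected by every experiment appears in operational treatments of physical theories (Hardy, 2001; Barrett, 2007).

Within the PSR literature, Wingate et al. (2007) used set tests, which group several observation sequences for one action sequence. Our $T_r$ is a closed-loop counterpart of a set test. Talvitie and Singh (2011) discussed both set tests and option tests as linear combinations of primitive tests. Finally, Bacon et al. (2015) obtained compact PSRs from predictions about the durations of options in MDPs.

## 4. Conclusion

We have given a short proof that local options cannot increase the rank of the system-dynamics matrix. A dimension count produces a linear relation among option histories that holds for all primitive tests, and fixing the agent's seed extends it to all option tests. The proof covers the full class of options treated by Wolfe and Singh, as well as local options with stochastic termination.

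## Appendix

**Options That Share Memory:** Here we note that the same argument measures the cost of relaxing locality. Nothing above depends on this section. Suppose that the agent has a private register with values in $\{1,\ldots,k\}$. We say that the options *share* this register if each option's policy, its termination condition and the value it leaves in the register depend only on the value it found there and on the actions and observations since it began. Local options are the case $k=1$.

**Theorem 2.** *If the options in $\Omega$ share a register with $k$ values, then $rank(\mathcal{D}^\Omega) \leq k \cdot rank(\mathcal{D})$. Equality is attained for every $k$ and every positive integer value of $rank(\mathcal{D})$.*

*Proof.* Again assume that $n = rank(\mathcal{D})$ is finite, with core tests $Q$. Let $p(s,t|x)$ be the probability, given $x$, that the register holds $s$ and that the primitive test $t$ then succeeds. Multiplying (1) by the indicator that the register holds $s$ and averaging given $x$ yields $p(s,t|x) = p(s,Q|x)\,m_t$. For any $kn+1$ option histories $x_i$, the $kn$ equations

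$$\sum_i \lambda_i\, p(s,q|x_i) = 0 \qquad (1 \le s \le k,\ q \in Q)$$

have a nonzero solution. It follows that $\sum_i \lambda_i\, p(s,t|x_i) = 0$ for all $s$ and all primitive tests $t$.

Once the seed $r$ and the starting register value $s$ are fixed, an option test $y$ is executed by a deterministic rule that is the same after every history. Let $T_{r,s}$ be the set of its complete, successful runs. As in Theorem 1,

$$\sum_i \lambda_i\, p(y|x_i) = \mathbb{E}_r \sum_{s=1}^k \sum_{t \in T_{r,s}} \sum_i \lambda_i\, p(s,t|x_i) = 0,$$

so any $kn+1$ rows of $\mathcal{D}^\Omega$ are dependent. The example in Section 2 attains the bound, with the register initialized to 1 and thereafter holding the previous action. □
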